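# Noise Injection: Sharp Tail Bounds for the Perturbed Cost

Claude

*Autonomous unpublished manuscript*

Training with noise injection minimizes a random cost built from finitely many noisy copies of each input. Grandvalet, Canu, and Boucheron (1997) showed that the uniform deviation of this cost from its average has a gaussian tail, with a variance factor set by the largest gradient and the largest residual. Talagrand's inequality uses the true variance instead, but it pays for the range of the loss, which does not shrink with the noise. This article proves an inequality with neither defect. Its leading term is the true variance, with the optimal constant. The range is replaced by a Lipschitz constant, further divided by a logarithmic factor, and neither the input dimension nor the network size appears. Together with the classical bounds, it determines the worst-case upper tail up to universal constants, for every noise variance. The worst case is attained by sigmoidal networks.

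## 1 Introduction

Let $(\mathbf x^i,y^i)_{i\le \ell}$ be a fixed sample in $\mathbb R^d\times\mathbb R$, and let $\mathcal F$ be a class of real functions on $\mathbb R^d$. Noise injection (NI) with $m$ replications draws $n=m\ell$ independent vectors $\boldsymbol\eta^{k,i}$ with law $\mathcal N(0,t\mathbf I)$ and minimizes

$$C^m_{NI}(f)=\frac1n\sum_{k=1}^m\sum_{i=1}^\ell\big(f(\mathbf x^i+\boldsymbol\eta^{k,i})-y^i\big)^2 .$$

The regularizing effect of NI is a property of the average cost $C_{NI}=\mathbb E\,C^m_{NI}$ (Bishop, 1995). To transfer it to the cost actually minimized, one has to control

$$\Delta=\sup_{f\in\mathcal F}|C^m_{NI}(f)-C_{NI}(f)|,\qquad E=\mathbb E\Delta .$$

**Assumption 1.** Every $f\in\mathcal F$ is $L$-Lipschitz, and $|f(\mathbf x)-y^i|\le M$ for all $\mathbf x$ and $i$.

Put $b=2LM\sqrt t$. The main probabilistic result of Grandvalet, Canu, and Boucheron (1997, observation 3.2) reads

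$$\mathbb P\{\Delta>E+b\sqrt{2u/n}\}\le 2e^{-u}. \tag{1.1}$$

They suspected that the joint dependence on $L$ and $M$ might be loose for sigmoidal networks. The natural substitute for $b^2$ is

$$s^2=\sup_{f\in\mathcal F}\frac1\ell\sum_{i=1}^\ell\operatorname{Var}\big[(f(\mathbf x^i+\boldsymbol\eta)-y^i)^2\big]\le b^2 .$$

Two questions follow. At what price can $b$ be replaced by $s$? What is the best possible tail bound?

Later work on empirical processes gives partial answers. The inequality of Talagrand (1996), sharpened by Massart (2000), Bousquet (2002), and Klein and Rio (2005), bounds $\Delta-E$ by $s\sqrt{2u/n}$ plus terms of order $\sqrt{M^2Eu/n}+M^2u/n$. The scale $M^2$ is much larger than $b$ when the noise is small. Versions for unbounded classes replace the range by a norm of the envelope (Adamczak, 2008; Lederer & van de Geer, 2014; see also Wu & Yang, 2026), but the envelope of a Lipschitz class can grow like $b\sqrt d$. Variance-sensitive gaussian inequalities are known for the lower tail of convex functions (see Valettas, 2017), whereas $\Delta$ need not be convex and its upper tail is at stake.

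This article combines gaussian isoperimetry with the exchangeability of the replications (see section 2). Under assumption 1 alone, we show that with probability at least $1-e^{-u}$,

$$\Delta\le E+s\sqrt{\frac{2u}{n}}+K\sqrt{\frac{bEu}{an}}+K\frac{bu}{an},\qquad a^2=\log\Big(e+\frac{(m+u)\,b^2}{n(s^2+bE)}\Big), \tag{1.2}$$

where $K$ is universal (see sections 3.2 and 3.3). Thus $M^2$ becomes $b/a$ in Talagrand's inequality. The result holds for every supremum of sums of Lipschitz functions of independent gaussian vectors, bounded or not. We then show that the minimum of equation 1.2 and the classical bounds has the optimal order, including the factor $a$ (see section 3.4).

## 2 One Perturbation at a Time

**2.1 Setting.** The letters $K$ and $c$ denote positive universal constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

Let $\gamma$ be the standard gaussian measure on $\mathbb R^d$, let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and let $X_{ik}$ ($i\le\ell$, $k\le m$) be independent with law $\gamma$. Let $\mathcal H$ be a nonempty set of tuples $h=(h_1,\dots,h_\ell)$ of $1$-Lipschitz functions with mean zero under $\gamma$. Define

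$$Z=\sup_{h\in\mathcal H}\sum_{i,k}h_i(X_{ik}),\qquad \mu=\mathbb EZ,\qquad \sigma^2=\sup_{h\in\mathcal H}m\sum_i\|h_i\|^2,$$

$$v=\sigma^2+\mu,\qquad a(u)=\sqrt{\log\big(e+(m+u)/v\big)},\qquad a_0=a(0).$$

Since $|h_i(x)|\le|x|+\sqrt d$, we have $0\le\mu<\infty$ and all exponential moments exist. We discard the trivial case $v=0$. Until section 3.2, $\mathcal H$ is finite and ordered.

The following standard facts are in Boucheron, Lugosi, and Massart (2013, chaps. 3–5). A centered $1$-Lipschitz function $g$ satisfies $\operatorname{Var}g\le1$ and $\log\mathbb Ee^{rg}\le r^2/2$. The relative entropy $H(Q|P)$ is convex in $Q$, obeys the chain rule, and satisfies the duality inequality $\mathbb E_QY\le H(Q|P)+\log\mathbb E_Pe^Y$. It is also subadditive: when $P$ is a product, $H(Q|P)$ is at most the sum over factors of the $Q$-averaged relative entropy of the conditional law of that factor given the others.

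**2.2 Isoperimetry and Overshoots.** Let $\bar\Phi$ be the standard normal tail function.

**Theorem 2.1** (Borell, 1975; Sudakov & Tsirelson, 1978). *If $g$ is $1$-Lipschitz and $\gamma\{g>\theta\}\le\bar\Phi(\alpha)$, then $\gamma\{g>\theta+r\}\le\bar\Phi(\alpha+r)$ for all $r\ge0$.*

A change of variable gives $\bar\Phi(\alpha+r)\le\bar\Phi(\alpha)e^{-\alpha r-r^2/2}$. For $A\ge0$, let $T_A\ge0$ be a random variable with $\mathbb P\{T_A>r\}=e^{-Ar-r^2/2}$. Choosing $\alpha$ so that $\bar\Phi(\alpha)=\gamma\{g>\theta\}$, we get for every nonnegative nondecreasing function $U$ on $[\theta,\infty)$:

$$\gamma\{g>\theta\}\le\bar\Phi(A)\ \Longrightarrow\ \mathbb E[U(g);\,g>\theta]\le\gamma\{g>\theta\}\;\mathbb EU(\theta+T_A). \tag{2.1}$$

Note that $AT_A$ is stochastically smaller than a standard exponential variable. Put $\omega(A)=\bar\Phi(A)/A^2$.

**Observation 2.1.** There is a universal $K_0\ge1$ with the following properties. Let $g$ be centered and $1$-Lipschitz, with variance $V$ and $\phi(r)=\log\mathbb Ee^{rg}$. Let $D\ge0$ be $2$-Lipschitz with mean $\delta$, and let $\lambda\ge0$.

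(a) $\sup_{[0,\lambda]}|\phi'''|\le K_0e^{K_0\lambda^2}V$. If $A\ge\max(1,2\lambda)$ and $V\le\omega(A)$, the bound improves to $K_0V/A$.

(b) $\operatorname{Var}D\le K_0\delta$. If $A\ge1$ and $\delta\le\omega(A)$, the bound improves to $K_0\delta/A$.

(c) $\lambda\phi'(\lambda)\le K_0(1+\lambda^2)\phi(\lambda)$.

**Proof.** (a) The number $\phi'''(r)$ is the third central moment of $g$ under the law tilted by $e^{rg}$, and $\mathbb Ee^{rg}\ge1$. Hence $|\phi'''|\le8\,\mathbb E|g|^3e^{\lambda|g|}$ on $[0,\lambda]$. If $V/\theta^2\le\bar\Phi(A)$, Chebyshev's inequality and equation 2.1 give

$$\mathbb E|g|^3e^{\lambda|g|}\le\theta e^{\lambda\theta}V+\theta^{-2}V\,\mathbb E\big[(\theta+T_A)^3e^{\lambda(\theta+T_A)}\big].$$

Take $\theta=2$ and $A=0$ for the first bound, and $\theta=1/A$ for the second.

(b) Suppose $\delta\le\omega(A)$ and put $\theta=1/A$. Markov's inequality and equation 2.1, applied to $D/2$, give

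$$\mathbb E(D/2)^2\le\theta\delta+\theta^{-1}\delta\,\mathbb E(\theta+T_A)^2\le K\delta/A.$$

With $A=1$, this also proves the first bound when $\delta\le\omega(1)$. Otherwise $\operatorname{Var}D\le4\le K\delta$.

(c) Let $\chi(r)=e^r-1-r$ and $\zeta=\mathbb E\chi(\lambda g)=e^{\phi(\lambda)}-1$. If $\zeta\ge1$, then $\lambda\phi'(\lambda)\le\phi(2\lambda)\le2\lambda^2\le3\lambda^2\phi(\lambda)$.

Otherwise $\zeta\le2\phi(\lambda)$. The elementary inequality $r\chi'(r)\le(2+r_+)\chi(r)$ gives

$$\lambda\phi'(\lambda)\le\mathbb E[\lambda g\,\chi'(\lambda g)]\le2\zeta+\lambda\,\mathbb E[g_+\chi(\lambda g)].$$

Integrating the same inequality yields $\chi(\lambda(\theta+r))\le\chi(\lambda\theta)(1+r/\theta)^2e^{\lambda r}$ for $\theta,r>0$. Take $A=1+2\lambda$ and $\theta=2+A$. As $\gamma\{g>2\}\le1/2$, theorem 2.1 gives $\gamma\{g>\theta\}\le\bar\Phi(A)$. Also $\chi(\lambda\theta)\gamma\{g>\theta\}\le\zeta$. By equation 2.1,

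$$\mathbb E[g_+\chi(\lambda g)]\le\theta\zeta+\theta\zeta\,\mathbb E\big[(1+T_A/\theta)^3e^{\lambda T_A}\big]\le K(1+\lambda)\zeta.\qquad\square$$

**2.3 Partial Maxima.** Fix $i$, an integer $1\le J\le m$, and real offsets $(c_h)$. We call

$$F(x_1,\dots,x_J)=\max_{h\in\mathcal H}\Big(c_h+\sum_{j=1}^Jh_i(x_j)\Big)$$

a *partial maximum of length $J$*. This is the form taken by $Z$ when all variables are frozen except $J$ replications of one input. Let $\tau\in\mathcal H$ be the first maximizer. It is a symmetric function of $x_1,\dots,x_J$.

For $\lambda\ge0$, let $Q$ be the probability proportional to $e^{\lambda F}\gamma^{\otimes J}$. Set

$$z(x)=\lambda^{-1}\log\mathbb E\,e^{\lambda F(x,X_2,\dots,X_J)},\qquad g=z-\textstyle\int z\,d\gamma,$$

with $z(x)=\mathbb EF(x,X_2,\dots,X_J)$ when $\lambda=0$. The function $g$ is centered and $1$-Lipschitz, and the law of $X_1$ under $Q$ is proportional to $e^{\lambda g}\gamma$. Let $V$ and $\phi$ be attached to $g$ as in observation 2.1. Derivatives of $\phi$ are always taken with $g$ fixed. Finally, put

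$$w=\mathbb E_Q\,\tau_i(X_1),\qquad\rho^2=\mathbb E_Q\|\tau_i\|^2,\qquad\delta=w-\phi'(\lambda).$$

The next proof averages over the law of the maximizer, a device used by Klein and Rio (2005).

**Observation 2.2.** We have $0\le\delta\le w$, and $\sqrt V\le\rho+\sqrt{\operatorname{Var}D}$ for some nonnegative $2$-Lipschitz function $D$ with mean $\delta$. In particular, $V\le2\rho^2+2K_0w$.

**Proof.** Write $Y=(X_2,\dots,X_J)$. For $\lambda>0$ and all $x,x'$,

$$e^{\lambda(g(x)-g(x'))}=\mathbb E_Q\big[e^{\lambda(F(x,Y)-F(x',Y))}\,\big|\,X_1=x'\big].$$

With $\tau=\tau(x',Y)$, we have $F(x,Y)-F(x',Y)\ge\tau_i(x)-\tau_i(x')$. Jensen's inequality therefore gives

$$g(x)-g(x')\ge\mathbb E_Q[\tau_i(x)-\tau_i(X_1)\mid X_1=x'].$$

For $\lambda=0$ this holds directly. Now integrate $x'$ against the law of $X_1$ under $Q$. Since $\mathbb E_Q\,g(X_1)=\phi'(\lambda)\ge0$, we obtain $\delta\le w$ and $g\ge\bar h-\delta$, where $\bar h(x)=\mathbb E_Q\tau_i(x)$. The function $\bar h$ is centered and $1$-Lipschitz, with $\|\bar h\|\le\rho$. Take $D=g-\bar h+\delta$. The last claim follows from observation 2.1(b). $\square$

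**2.4 Effect of Replication.** The improved bounds of observation 2.1 require $V$ and $\delta$ to be small. This holds whatever the offsets, as long as enough replications remain unfrozen.

**Observation 2.3.** There are numbers $\lambda_0\ge ca_0$, $\beta\le K/a_0$, and $0<\beta_1\le\dots\le\beta_m$ with $m^{-1}\sum_k\beta_k^3\le\beta^3$, such that every partial maximum of length $J=m-k+1$ satisfies, for $0\le\lambda\le\lambda_0$,

$$\sqrt V\le\rho+\sqrt{\beta_k\delta},\qquad\sup_{[0,\lambda]}|\phi'''|\le\beta_kV. \tag{2.2}$$

**Proof.** Let $p=v/m$, and let $p_0$ be a small universal constant. If $p\ge p_0$, then $a_0\asymp1$, and we take $\lambda_0=1$ and $\beta_k=\beta=K_0e^{K_0}$.

Suppose $p<p_0$. Put $A^2=\log(1/p)/(20K_0)$ and $\lambda_0=A/4$. For $p_0$ small, $A\ge1$, $A\asymp a_0$, and $\omega(A)\ge e^{-2A^2}\ge p^{1/10}$. We always have $\rho^2\le\sigma^2/m\le p$. Let $F_0$ be $F$ with its offsets set to zero. Symmetry and Jensen's inequality give, respectively,

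$$Jw=\mathbb E_Q\sum_j\tau_i(X_j)\le\mathbb E_QF_0,\qquad\mathbb EF_0\le\mu\le pm. \tag{2.3}$$

First take $\lambda=0$. If $J\ge m\sqrt p$, then $w\le\sqrt p$, so $V\le K\sqrt p\le\omega(A)$. Observation 2.1(a) then gives $\phi(r)\le Kr^2\sqrt p$ for $0\le r\le A/2$. For the other lengths, of which there are at most $m\sqrt p$, we use $\phi(r)\le r^2/2$.

Given the past, each increment of the Doob martingale of $F$ is the function $g$ of a partial maximum at $\lambda=0$, and the successive lengths are $J,J-1,\dots,1$. Hence every partial maximum satisfies

$$\psi_F(r):=\log\mathbb Ee^{r(F-\mathbb EF)}\le Kr^2m\sqrt p\qquad(0\le r\le2\lambda_0).$$

Now let $0<\lambda\le\lambda_0$. By convexity, $H(Q|\gamma^{\otimes J})=\lambda\psi_F'(\lambda)-\psi_F(\lambda)\le\psi_F(2\lambda)$. Duality and equation 2.3 give

$$Jw\le pm+\lambda^{-1}\big(\psi_F(2\lambda)+\psi_{F_0}(\lambda)\big)\le KAm\sqrt p.$$

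The resulting bound on $Jw$ also holds at $\lambda=0$. When $J\ge mp^{1/4}$, both $\delta$ and $V$ are therefore at most $KAp^{1/4}\le\omega(A)$, and equation 2.2 holds with $\beta_k=K_0/A$.

The remaining indices $k$ are the last ones, and there are at most $mp^{1/4}$ of them. For these, equation 2.2 holds with $\beta_k=K_0e^{K_0A^2}=K_0p^{-1/20}$. Finally,

$$m^{-1}\sum_k\beta_k^3\le K_0^3(A^{-3}+p^{1/10})\le(2K_0/A)^3.\qquad\square$$

## 3 Noise Injection and Concentration

**3.1 Bounding the Laplace Transform.** We follow the entropy method of Ledoux (1996). Subadditivity is used only across inputs. Among the replications of one input we use the chain rule, which leaves variables unfrozen and makes observation 2.3 effective.

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda Z}$, $\psi(\lambda)=\Lambda(\lambda)-\lambda\mu$, $\Sigma=\sigma+\sqrt{\beta\mu}$, and $\lambda_1=\min(\lambda_0,1/(8\beta))$.

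**Observation 3.1.** We have $\operatorname{Var}Z\le\Sigma^2$, and

$$\psi(\lambda)\le\tfrac12\lambda^2\Sigma^2(1+13\beta\lambda)\qquad(0\le\lambda\le\lambda_1), \tag{3.1}$$

$$\Lambda(\lambda)\le Kv\,e^{K\lambda^2}\qquad(\lambda\ge0). \tag{3.2}$$

**Proof.** Fix $\lambda>0$. Let $Q$ be proportional to $e^{\lambda Z}\mathbb P$, and put $H=H(Q|\mathbb P)=\lambda\psi'-\psi$. Let $\mathcal A_{ik}$ be generated by all variables except $X_{ik},\dots,X_{im}$. Given $\mathcal A_{ik}$, the variable $Z$ is a partial maximum of length $m-k+1$, and $Q$ conditions to the tilted law of section 2.3. This defines $V_{ik},\phi_{ik},w_{ik},\rho_{ik},\delta_{ik}$. The conditional law of $X_{ik}$ has relative entropy

$$\kappa_{ik}=\lambda\phi_{ik}'(\lambda)-\phi_{ik}(\lambda).$$

Write $\langle Y\rangle=\sum_{i,k}\mathbb E_QY_{ik}$. Subadditivity and the chain rule give $H\le\langle\kappa\rangle$.

Under $Q$, the replications of each input are exchangeable given the other inputs' variables. This has two consequences. First, $\mathbb E_Qw_{ik}=\mathbb E_Q\tau_i(X_{ik})$ and $\mathbb E_Q\rho_{ik}^2=\mathbb E_Q\|\tau_i\|^2$ do not depend on $k$, and

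$$\langle w\rangle=\mathbb E_QZ=\mu+\psi',\qquad\langle\rho^2\rangle\le\sigma^2.$$

Second, $\mathbb E_Q\kappa_{ik}$ is nondecreasing in $k$. Indeed, $X_{ik}$ and $X_{i,k+1}$ have the same law given $\mathcal A_{ik}$, and further conditioning increases the average relative entropy by convexity.

Let $\lambda\le\lambda_1$ and $W=\sigma^2+\beta(\mu+\psi')$. Equation 2.2 gives $V\le2\rho^2+2\beta_kw$, so the power mean inequality yields

$$\langle\beta_k^{\,j}V\rangle\le2\beta^jW\qquad(j=0,1,2). \tag{3.3}$$

We have $\kappa=\int_0^\lambda r\phi''(r)\,dr$ and $2\kappa-\lambda\phi'(\lambda)=\int_0^\lambda(2r-\lambda)\phi''(r)\,dr$. Since $|\phi''(r)-V|\le\beta_krV$,

$$\kappa\le\tfrac12\lambda^2V+\beta_k\lambda^3V,\qquad\delta\le w-2\kappa/\lambda+\beta_k\lambda^2V. \tag{3.4}$$

For each $i$, the sequence $\mathbb E_Q(w_{ik}-2\kappa_{ik}/\lambda)$ is nonincreasing in $k$, while $\beta_k$ is nondecreasing with average at most $\beta$. Chebyshev's sum inequality and equations 3.3 and 3.4 give

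$$\langle\beta_k\delta\rangle\le\beta\,(\mu+\psi'-2H/\lambda)_++2\lambda^2\beta^2W. \tag{3.5}$$

Minkowski's inequality and equations 2.2, 3.3, and 3.4 give

$$H\le\tfrac12\lambda^2\big(\sigma+\langle\beta_k\delta\rangle^{1/2}\big)^2+2\lambda^3\beta W. \tag{3.6}$$

Equations 3.3 and 3.4 also give the cruder bound $H\le\frac54\lambda^2W$. Dividing equation 3.6 by $\lambda^2$ and letting $\lambda\to0$, with equation 3.5, proves $\operatorname{Var}Z\le\Sigma^2$.

Consider $G=\psi/\lambda^2$, extended continuously by $G(0)=\frac12\operatorname{Var}Z$. Its derivative is $(H-\psi)/\lambda^3$. At a point of $(0,\lambda_1]$ where $G'\ge0$, we have $\psi\le H$, and hence

$$\psi'\le2H/\lambda\le\tfrac52\lambda W.$$

It follows that $W\le\Sigma^2+\frac5{16}W$, so $W\le2\Sigma^2$. Equation 3.5 now gives $\langle\beta_k\delta\rangle^{1/2}\le\sqrt{\beta\mu}+2\lambda\beta\Sigma$, and equation 3.6 gives

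$$G\le\tfrac12\Sigma^2\big[(1+2\beta\lambda)^2+8\beta\lambda\big]\le\tfrac12\Sigma^2(1+13\beta\lambda).$$

The maximum of $G$ on any interval $[0,\lambda]$ is attained at $0$ or at a point where $G'\ge0$. This proves equation 3.1.

For arbitrary $\lambda>0$, put $K_\lambda=K_0(1+\lambda^2)$. Observations 2.1(c) and 2.2 give

$$\kappa\le(1-1/K_\lambda)\lambda\phi'(\lambda)\le(1-1/K_\lambda)\lambda w.$$

Summing, $\lambda\Lambda'-\Lambda\le(1-1/K_\lambda)\lambda\Lambda'$, that is, $\lambda\Lambda'\le K_0(1+\lambda^2)\Lambda$. Since $a_0\ge1$, equation 3.1 applies at a universal $\lambda_*>0$ and gives $\Lambda(\lambda_*)\le Kv$. Integrating the differential inequality proves equation 3.2 for $\lambda\ge\lambda_*$. Smaller values are covered because $\Lambda$ is nondecreasing. $\square$

**3.2 Global Control on Lipschitz Classes.** We can now state the main result.

**Observation 3.2.** There is a universal constant $K$ such that for all $d,\ell,m$, every set $\mathcal H$ of tuples of centered $1$-Lipschitz functions, and every $u>0$,

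$$\mathbb P\Big\{Z>\mu+\sigma\sqrt{2u}+K\sqrt{\frac{\mu u}{a(u)}}+K\frac u{a(u)}\Big\}\le e^{-u}. \tag{3.7}$$

Moreover, $\sqrt{\operatorname{Var}Z}\le\sigma+K\sqrt{\mu/a_0}$.

**Proof.** The set $\mathcal H$ is separable for locally uniform convergence, so $Z$ is an increasing limit of finite maxima. The bounds are nondecreasing in $\sigma$ and $\mu$. We may therefore take $\mathcal H$ finite, and the variance bound is then part of observation 3.1.

Let $\beta_*=\max(13\beta,1/\lambda_1)\le K/a_0$. Equation 3.1 gives $\psi(\lambda)\le\lambda^2\Sigma^2/(2(1-\beta_*\lambda))$ for $0\le\lambda<1/\beta_*$. Chernoff's bound (Boucheron et al., 2013, sec. 2.4) yields

$$\mathbb P\{Z>\mu+\Sigma\sqrt{2u}+\beta_*u\}\le e^{-u}.$$

This is equation 3.7 with $a_0$ in place of $a(u)$.

Put $a_1^2=\log(e+u/v)$, so that $a(u)^2\le a_0^2+a_1^2$. If $a_1\le2a_0$, we are done. Otherwise $u\ge v$ and $a(u)\le2a_1$. Apply equation 3.2 with $K\lambda^2=a_1^2$ to get $\Lambda(\lambda)\le K(ev+u)\le4Ku$. Then $\mathbb P\{Z>(4K+1)u/\lambda\}\le e^{-u}$, which again implies equation 3.7. $\square$

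**Remark 1.** The constant in $\sigma\sqrt{2u}$ cannot be lowered, as the central limit theorem shows for a single function. The factor $a$ is of the same nature as the $\sqrt{\log m}$ gain in the concentration of a maximum of $m$ independent gaussians (Chatterjee, 2014). Here it holds for arbitrary Lipschitz classes.

**Remark 2.** With $a$ replaced by $1$, observation 3.2 remains true when $\gamma$ is any absolutely continuous law satisfying the Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$. Following Gromov and Milman (1983), apply this inequality to $\min((g-\theta)_+,2)$, where $g$ is $1$-Lipschitz and $\gamma\{g>\theta\}\le1/2$. It gives $\gamma\{g>\theta+2\}\le\frac12\gamma\{g>\theta\}$, so overshoots have tail at most $2^{-\lfloor r/2\rfloor}$. The proofs of observation 2.1(a) and (b) then give $|\phi'''|\le KV$ on $[0,1/4]$ and $\operatorname{Var}D\le K\delta$. Thus equation 2.2 holds with $\lambda_0=1/4$ and $\beta_k=K$. The proof of equation 3.1 uses no other property of $\gamma$.

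**3.3 Consequences for Training.**

**Observation 3.3.** Under assumption 1, equation 1.2 holds with probability at least $1-e^{-u}$. Write its right-hand side as $E+r$. On the same event, every $f^\bullet\in\mathcal F$ with $C^m_{NI}(f^\bullet)\le\inf_{\mathcal F}C^m_{NI}+\epsilon$ satisfies

$$C_{NI}(f^\bullet)\le\inf_{\mathcal F}C_{NI}+\epsilon+2(E+r).$$

**Proof.** The functions $x\mapsto b^{-1}(f(\mathbf x^i+\sqrt t\,x)-y^i)^2$ are $1$-Lipschitz. Center them, and let $\mathcal H$ consist of the resulting tuples and their negatives. Then

$$Z=n\Delta/b,\qquad\mu=nE/b,\qquad\sigma^2=ns^2/b^2,$$

and equation 3.7 becomes equation 1.2. The second claim follows by using $|C^m_{NI}-C_{NI}|\le\Delta$ twice. $\square$

**Remark 3.** The gaussian Poincaré inequality gives

$$s^2\le4t\sup_{f\in\mathcal F}\frac1\ell\sum_i\mathbb E\big[(f(\mathbf x^i+\boldsymbol\eta)-y^i)^2\,|\nabla f(\mathbf x^i+\boldsymbol\eta)|^2\big].$$

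The leading term therefore depends on residuals and gradients only where the noisy inputs fall. This makes quantitative the effect of sigmoid saturation anticipated by Grandvalet et al. (1997).

**3.4 The Worst-Case Tail.** Under assumption 1, the normalized losses take their values in $[0,B]$, where $B=M^2/b$. The following result thus also applies.

**Theorem 3.1** (Talagrand, 1996; for this variance factor, see Massart, 2000, and Klein & Rio, 2005, sec. 1). *If $\mathcal H=-\mathcal H$ and all $|h_i|\le B$, then*

$$\mathbb P\{Z\ge\mu+r\}\le K\exp\Big(-\frac r{KB}\log\Big(1+\frac{Br}{\sigma^2+16B\mu}\Big)\Big).$$

For $u\ge1$, let $R$ be the smallest of the four numbers

$$R_1=\sqrt{nu}\,\min(1,B),\qquad R_2=nB,$$

$$R_3=\sqrt{u(\sigma^2+B\mu)}+\frac{Bu}{\log\big(e+B^2u/(\sigma^2+B\mu)\big)},\qquad R_4=\sqrt{u\Big(\sigma^2+\frac\mu{a(u)}\Big)}+\frac u{a(u)}.$$

**Observation 3.4.** Fix $m,\ell\ge1$, positive numbers $t,L,M,\sigma,\mu$, and $u\ge1$. Call a sample and a class admissible if assumption 1 holds, $ns^2/b^2\le\sigma^2$, and $nE/b\le\mu$.

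(a) Every admissible pair satisfies $\mathbb P\{\Delta>E+KbR/n\}\le e^{-u}$.

(b) If $\mu\ge\max(\sigma,\min(1,B))$, there is an admissible pair, in some dimension $d$, for which $\mathbb P\{\Delta>E+cbR/n\}\ge e^{-Ku}$. Its class is a finite set of $\tanh$ networks with two hidden layers.

**Proof.** Each $R_j$ is nondecreasing in $\sigma$ and $\mu$. The bound $R_1$ follows from equation 1.1 and the bounded differences inequality. The bound $R_2$ holds because $Z\le nB$. Inverting theorem 3.1 gives $R_3$, and observation 3.2 gives $R_4$. Part (b) is proved in the appendix. $\square$

The condition in (b) asks that the allowance for $E$ be at least the allowance for the pointwise standard deviation $s/\sqrt n$, and at least $\min(b,M^2)/n$.

The gain due to $R_4$ can be polynomial. Take $u=1$, $E=bn^{-1/2}$, $s=bn^{-1/4}$, and $t\le M^2/(4L^2n)$. The best of $R_1,R_2,R_3$ bounds $\Delta-E$ at order $bn^{-1/2}$, whereas $R_4$ gives the optimal order $bn^{-3/4}$.

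## 4 Conclusion and Perspective

Under a global Lipschitz assumption, the perturbed cost obeys a Bernstein inequality with its true variance and with scale $LM\sqrt t/a$. Together with the classical bounds, this gives the order of the worst-case upper tail in terms of $t,m,\ell,L,M,s$, and $E$. Restricting attention to sigmoidal networks does not improve that order.

Several questions remain. The constant $K$ has not been optimized, and the lower tail has not been treated. As in equation 1.1, the mean $E$ has to be estimated separately for each class. Finally, the extremal networks have a width and an input dimension that depend on the other parameters, so better bounds may hold for a fixed small architecture.

## Appendix: From Ramp Functions to Sigmoidal Networks

This appendix proves observation 3.4(b). It starts from shifted ramps, which also serve as test functions in Valettas (2017, example 2.11).

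**A.1 Choice of the Ramp.** Let $u'=\min(u,n)$ and $a=a(u')$. Using $a$ in place of $a(u)$ only increases $R$, so we do so. Put

$$\theta=\min(B,1/a),\qquad\nu_0=\sigma^2/\theta^2+\mu/\theta,\qquad\nu=\min(\nu_0,n/2).$$

As $\theta\le\min(1,\mu)$, we have $\nu_0\ge\max(v,1)$ and $\nu\ge1/2$. Let $N$ be the least multiple of $m$ with $N\ge\min(n,2\nu+u)$. Then $2\nu\le N\le n$ and $N\asymp m+\nu+u'$. Define $\alpha\ge0$ by $\bar\Phi(\alpha)=q:=\nu/N$, so that

$$(1+\alpha)^2\asymp\log\big(e+(m+u')/\nu\big).$$

Either $\nu=\nu_0\ge v$, or $\nu=n/2$ and $\alpha=0$. In both cases $1+\alpha\lesssim a$. If $\theta=1/a$, then $\nu\le a^2v$, so $e^{a^2}\le a^2(e+(m+u')/\nu)$ and $1+\alpha\asymp a$. Consequently,

$$\min\big(B,\tfrac1{1+\alpha}\big)\asymp\theta,\qquad\text{and}\qquad\theta\asymp\min(1,B)\ \text{ if }\nu=n/2. \tag{A.1}$$

Let $\xi(x)=\min((x_1-\alpha)_+,B)$ on $\mathbb R^d$, and $S=\sum_{j\le N}\xi(X_j)$ with independent standard gaussian $X_j$. The usual estimates of the normal tail give, for $r\ge0$,

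$$qe^{-K(1+\alpha r+r^2)}\le\bar\Phi(\alpha+r)\le qe^{-\alpha r-r^2/2}. \tag{A.2}$$

By equations A.1 and A.2, $\mathbb E\xi^j\asymp q\theta^j$ for $j=1,2,4$. Since $q\le1/2$, we have $\operatorname{Var}\xi\ge\frac12\mathbb E\xi^2$. Hence $\mathbb ES\asymp\nu\theta$ and $\operatorname{Var}S\asymp\nu\theta^2$.

**A.2 Tail of the Sum.** We claim that

$$\mathbb P\{S-\mathbb ES\ge cR\}\ge e^{-Ku}. \tag{A.3}$$

For an integer $1\le k\le2\nu$, split the $N$ terms into $k$ blocks of sizes between $N/(2k)$ and $2N/k$. A centered block sum $T$ has $\mathbb ET^2\asymp\theta^2\nu/k$ and $\mathbb ET^4\lesssim(\mathbb ET^2)^2$. Hölder's inequality gives $\mathbb ET_+=\frac12\mathbb E|T|\gtrsim(\mathbb ET^2)^{1/2}$. By the Paley–Zygmund inequality, $T\ge c\theta\sqrt{\nu/k}$ with probability at least $c$. Therefore

$$\mathbb P\{S-\mathbb ES\ge c\theta\sqrt{\nu k}\}\ge c^k. \tag{A.4}$$

With $k=\lfloor\min(u,2\nu)\rfloor$, this proves equation A.3 with $R$ replaced by $r_1=\theta\sqrt{\nu\min(u,\nu)}$.

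*Case $u\le\nu$.* If $\nu=\nu_0$, then $R_3$ (when $\theta=B$) or $R_4$ (when $\theta=1/a$) is at most $\theta\sqrt{\nu u}+\theta u\le2r_1$. If $\nu=n/2$, then $R_1\lesssim r_1$ by equation A.1. The claim follows.

*Case $u>\nu$.* Put $\Gamma=\log(e+u'/\nu)\lesssim a^2$ and

$$r_2=\min\big(nB,\ \sqrt{nu},\ Bu/\Gamma,\ u/a\big).$$

We first check that $R\lesssim r_2$. The first two entries dominate $R_2$ and $R_1$. If $\nu=\nu_0$, both $\sigma^2/B^2+\mu/B$ and $\sigma^2a^2+\mu a$ are at most $\nu<u$, so $R_3\lesssim Bu/\Gamma$ and $R_4\le2u/a$. If $\nu=n/2$, then $\Gamma\asymp1$, so $R_2\lesssim Bu/\Gamma$, and $R_1\lesssim u\theta\le u/a$.

Now take $k=\min(n,\lceil u/\Gamma\rceil)$ and $r=\min(B,u/(ka),\sqrt{u/k})$. Then $k\le\min(N,2u')$, $k\Gamma\le3u$, and $kr\gtrsim r_2$. Split the terms into $k$ blocks as before. By equation A.2, each block contains a term at least $r$ with probability at least

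$$c\min\big(1,\tfrac Nk\bar\Phi(\alpha+r)\big)\ge e^{-K(\Gamma+ar+r^2)}.$$

As $k(\Gamma+ar+r^2)\le5u$, we get $\mathbb P\{S\ge kr\}\ge e^{-Ku}$. If $kr\ge2\mathbb ES$, equation A.3 follows. Otherwise $R\lesssim kr\lesssim\nu\theta=r_1$, which has already been treated.

**A.3 From the Sum to a Class.** For a family $\mathcal G$, let $Z_{\mathcal G}=\sup_{g\in\mathcal G}|\sum_{j\le N}(g(X_j)-\mathbb Eg)|$. We construct a finite family of compactly supported $1$-Lipschitz functions with values in $[0,B]$ such that

$$\mathbb EZ_{\mathcal G}\le K\mu,\qquad N\sup_{g}\operatorname{Var}g\le K\sigma^2,\qquad\mathbb P\{Z_{\mathcal G}-\mathbb EZ_{\mathcal G}\ge cR\}\ge e^{-Ku}. \tag{A.5}$$

Up to a change of constants, these properties survive any sufficiently small perturbation of the variances and of $Z_{\mathcal G}$ in $L^1$. Fix a universal integer $k_0$ such that the threshold in equation A.4 at $k=k_0$ is at least $2\sqrt{\operatorname{Var}S}$.

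Suppose first that $\nu\theta>2k_0\mu$. Then $\nu>k_0$ and $\mu/\theta<\nu/2$, so $\nu\le\nu_0$ forces $\nu\theta^2\le2\sigma^2$. Take $\mathcal G=\{\xi\}$. We have $\mathbb EZ_{\mathcal G}\le\sqrt{\operatorname{Var}S}\lesssim\sigma\le\mu$. By equations A.3 and A.4, $S-\mathbb ES\ge\max(cR,2\mathbb EZ_{\mathcal G})$ with probability at least $e^{-Ku}$. This gives equation A.5. Compact support is obtained by replacing $\xi$ with $\min(\xi,(r-|x|)_+)$ for large $r$.

Suppose next that $\nu\theta\le2k_0\mu$, so that $\mathbb ES\lesssim\mu$. For centers $p_1,\dots,p_N\in\mathbb R^d$, set

$$g_p(x)=\min\Big(\xi(x),\ \max_j\,(B-|x-p_j|)_+\Big).$$

Then $0\le g_p\le\xi$, and $g_p=\xi$ at each center. The support of $g_p$ is covered by $N$ balls of radius $B$, so its gaussian measure tends to zero as $d\to\infty$, uniformly in $p$. The same holds for its mean and variance. Choosing $p_j=X_j$ shows that, for the family of all $g_p$, the difference $Z_{\mathcal G}-S$ tends to zero uniformly. Equation A.5 thus holds for large $d$. Restricting to rational centers leaves the supremum unchanged, and monotone convergence then provides a finite subfamily.

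**A.4 From the Class to Networks.** Take all $y^i=0$. Place $N/m$ inputs at the origin and the others at a distant point. For $g\in\mathcal G$ and a small universal $c_1\le1/4$, put

$$f_g(\mathbf x)=\sqrt{M^2/4+c_1b\,g(\mathbf x/\sqrt t)}.$$

Then $M/2\le f_g\le M/\sqrt2$, and $f_g$ is $L/2$-Lipschitz. Its squared loss is affine in $g$. As the distant point recedes, $n\Delta/b$ converges in $L^1$ to $c_1Z_{\mathcal G}$, and $ns^2/b^2$ converges to $c_1^2N\max_g\operatorname{Var}g$. For $c_1$ small and the point far enough, the pair is admissible with strict inequalities, and the required tail bound holds.

Each $f_g$ is constant outside a compact set. After an arbitrarily fine mollification, it can be written $\Psi(\tanh x_1,\dots,\tanh x_d)$, with $\Psi$ smooth on $[-1,1]^d$ and constant near the boundary. Networks with one hidden $\tanh$ layer approximate any continuously differentiable function and its gradient uniformly on compact sets (Hornik, 1991). Applying this to $\Psi$ gives networks with two hidden layers that approximate the mollified $f_g$ and its gradient uniformly on all of $\mathbb R^d$. Close enough approximations preserve admissibility and the tail bound. $\square$
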